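\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\newcommand{\hcb}[1]{\mathrm{HCB}(#1)}
\newcommand{\Fill}{\mathrm{Fill}_\delta}
\newcommand{\caX}{\mathcal X}
\newcommand{\caG}{\mathcal G}
\newcommand{\caS}{\mathcal S}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Gaussian concentration without uniqueness\\
for Gibbs measures and probabilistic cellular automata}
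\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a Gaussian concentration bound (GCB) forces uniqueness in systems on $\Z^d$ with finitely many Ising spins per site and translation-invariant, finite-range interactions. We show that in high dimension it does not. For Wegner's generalized Ising models at sufficiently low temperature, the plus state satisfies GCB if and only if the defects have codimension at least three. This gives a Gibbs measure with GCB and no log-Sobolev inequality for every $d\geq4$. For $d\geq5$ this measure is not the unique Gibbs measure, contrary to a conjecture of Chazottes, Moles, Redig and Ugalde. For $d\geq 9$, a related model has a continuum of mutually singular Gibbs measures which all satisfy GCB with the same constant. We also construct finite-range probabilistic cellular automata with positive rates and a stationary measure which satisfies GCB, although its space-time measure does not ($d\geq4$) and although there are infinitely many other stationary measures ($d\geq5$). In all these examples the additional measures are not translation invariant.
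\end{abstract}

\section{Introduction}

A probability measure on spin configurations satisfies a Gaussian concentration bound (GCB) when every local observable has sub-Gaussian fluctuations, on a scale set by the $\ell^2$-norm of its single-spin oscillations. For independent spins this is McDiarmid's inequality \cite{blm}. Since the observable is arbitrary and the constant does not depend on the volume, GCB is a strong way of saying that the spins are weakly dependent.

For Gibbs measures, GCB has so far been a feature of the uniqueness regime. It follows from Dobrushin's condition \cite{kuelske}, and from complete analyticity, which for finite-range potentials is equivalent to a uniform log-Sobolev inequality \cite{sz}. Chazottes, Gallo and Takahashi \cite{cgt} derived it from finitary codings, and thereby extended it far beyond these conditions in the uniqueness regime of the Ising, Potts and random-cluster models. In the other direction, a translation-invariant Gibbs measure with GCB is the only \emph{translation-invariant} Gibbs measure \cite{cmru,cr}.

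Chazottes, Redig and Ugalde \cite{cru} developed the corresponding theory for probabilistic cellular automata (PCA). For a contractive PCA they proved GCB for the stationary measure and for its space-time measure. They also showed that GCB excludes other translation-invariant stationary measures, provided it holds either for the space-time measure or for a Gibbsian stationary measure. For product measures much more is true: Marcovici and Taati \cite{mt} proved that a finite-range PCA with positive rates and a stationary Bernoulli measure is exponentially ergodic.

These results leave the following questions open.
\begin{enumerate}
\item GCB and uniqueness: is a Gibbs measure with GCB the only Gibbs measure for its potential? This is the question from which \cite{cmru} starts, and a positive answer is conjectured in \cite[Remark 2.2]{cmru}.
\item GCB and other inequalities: for finite-range potentials, does GCB imply complete analyticity \cite[Remark 3.1]{cmru}, or at least a log-Sobolev inequality? Is GCB equivalent to Gaussian concentration for the Hamming distance in all finite volumes \cite[Remark 4.2]{ccr}?
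\item GCB and space-time measures: can a stationary measure of a PCA satisfy GCB while its space-time measure does not, and while other stationary measures exist \cite[Remark 3.2]{cru}?
\end{enumerate}

We answer these questions for systems with finitely many Ising spins per site. This is within the setting of \cite{cmru,ccr}, where the single-site space is any finite set; \cite{cru} is written for one spin per site. All our potentials and automata are translation invariant and of finite range, and there are no hard constraints.

The main examples are the ferromagnets introduced by Wegner \cite{wegner}, at sufficiently low temperature. Their defects are closed surfaces of codimension $n\in\{1,\dots,d-1\}$. The case $n=1$ is the Ising model and $n=2$ is Ising lattice gauge theory. We prove the following.
\begin{enumerate}
\item The plus state satisfies GCB exactly when $n\geq3$. For $n=3$ and $d\geq5$ there are nevertheless infinitely many extremal Gibbs measures. For $d\geq9$, a variant of the model has a continuum of mutually singular Gibbs measures which \emph{all} satisfy GCB.
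\item For $n=3$ and $d\geq4$ the plus state satisfies GCB and no log-Sobolev inequality. For $n=2$ and $d\geq3$ it satisfies Hamming concentration in all finite volumes, and does not satisfy GCB.
\item For $d\geq4$ there is a PCA with positive rates and a translation-invariant stationary measure which satisfies GCB, while its space-time measure does not. For $d\geq5$ the same PCA has infinitely many stationary measures.
\end{enumerate}
The additional measures in items 1 and 3 break translation invariance, so there is no conflict with the uniqueness theorems of \cite{cmru,cr,cru}.

The mechanism is the following. To create a large flat defect one has to flip the spins on a sheet bounded by it. The energy is proportional to the size of the defect, whereas the sheet is much larger, and in the Ising model this rules out GCB. For $n\geq2$, however, the sheet can be deformed at no cost. In each copy of $\Z^n$ transverse to the defect it appears as a path from the defect to infinity, and we may choose this path at random. GCB only tests the sum of the \emph{squared} probabilities with which the edges are used. This sum can be made finite exactly when $\Z^n$ is transient. Rigidity of a flat defect, on the other hand, only requires its own dimension to be at least two. Both conditions can be met when $d\geq 3+2$.

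Several of our tools are classical. Fillings are built from the Federer--Fleming deformation onto a grid \cite{ff}, used on all dyadic scales as in, e.g., \cite{young}. Rigidity is proved by Dobrushin's method of walls \cite{dob}; Borgs \cite{borgs} obtained rigid defects in gauge theories with $(d,n)=(4,2)$. The new ingredients are a weighted $\ell^2$ filling inequality (Lemma \ref{fill}) and an infimal convolution which turns it into GCB (Theorem \ref{main}).

{\em Organization of the paper}.
Section \ref{setting} contains the definitions, the models and the filling inequality. In Section \ref{lowtemp} we prove GCB and determine for which Wegner models it holds. Section \ref{unique} is devoted to non-uniqueness of Gibbs measures, and Section \ref{pca} to PCA.

\section{Setting and basic notions}\label{setting}

\subsection{Configuration spaces and concentration bounds}

The configuration space is $\Omega=\{-1,+1\}^{\mathbb V}$, where $\mathbb V$ is the product of $\Z^d$ with a finite set. Space-time configurations are indexed by $\mathbb V\times\N$, and the definitions below apply to them as well. For a local function $f$ and $x\in\mathbb V$, let $\nabla_xf(\sigma)$ be the change of $f$ when the spin $\sigma_x$ is flipped, and put $\delta_xf=\sup_\sigma|\nabla_xf(\sigma)|$. For a finitely supported family $\delta=(\delta_x)$ of nonnegative numbers we write
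\[
\|\delta\|_2^2=\sum_x\delta_x^2,\qquad
[\delta]^2=|\{x:\delta_x\neq0\}|\,\max_x\delta_x^2 .
\]
Thus $\|\delta\|_2\leq[\delta]$.

\begin{definition}
A probability measure $\mu$ satisfies $\gcb C$ if for all local $f$
\begin{equation}\label{gcb}
\log\int\e^{f-\int f\dd\mu}\dd\mu\leq\frac C2\,\|\delta f\|_2^2 .
\end{equation}
It satisfies the Hamming concentration bound $\hcb C$ if \eqref{gcb} holds with $[\delta f]$ in place of $\|\delta f\|_2$. It satisfies a log-Sobolev inequality if, for some $C$ and all local $f$,
\[
\int f^2\log\frac{f^2}{\int f^2\dd\mu}\dd\mu\leq C\sum_x\int(\nabla_xf)^2\dd\mu .
\]
\end{definition}

Product measures satisfy $\gcb{1/4}$ \cite[Theorem 6.2]{blm}. Grouping the spins of one site into a single variable changes only the constants. HCB is the $\ell^\infty$-bound of \cite{ccr}, with constant $C|\Lambda|$ in every finite volume $\Lambda$. We will disprove concentration by means of the following standard observation.

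\begin{lemma}\label{tilt}
If $\mu$ satisfies $\gcb C$ and $\mu'\leq\e^h\mu$ is another probability measure, then for all local $f$
\[
\Big(\int f\dd\mu'-\int f\dd\mu\Big)^2\leq2Ch\,\|\delta f\|_2^2 .
\]
Under $\hcb C$ the same holds with $[\delta f]$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\lambda(\int f\dd\mu'-\int f\dd\mu)\leq h+C\lambda^2\|\delta f\|_2^2/2$ for all $\lambda\in\R$. Optimize over $\lambda$.
\end{proof}

A PCA is a Markov chain on $\Omega$ in which, given the present configuration, all spins are updated independently. Our PCA will be translation invariant and of finite range. They will have \emph{positive rates}, meaning that all single-spin transition probabilities are strictly positive. We write $P$ for the transition kernel and $\pee_\mu$ for the space-time measure with initial distribution $\mu$.

\subsection{The models}

Fix integers $k,n\geq1$ and $q\in\{1,2\}$, and put $d=k+qn$. We regard $\Z^d$ as a product of $m=k+n$ factors, of which the first $k$ are copies of $\Z$ and the last $n$ are copies of $\Z^q$. The case $q=2$ is needed only for the results in dimension $d\geq9$.

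A \emph{link} of a factor is a closed unit interval if the factor is $\Z$, and a closed unit square if it is $\Z^2$. A \emph{$j$-cell} is a product $c_1\times\dots\times c_m\subset\R^d$ of $j$ links and $m-j$ vertices. A \emph{$j$-chain} is a set of $j$-cells, finite or not, and chains are added modulo $2$. The boundary of a link is the sum of its two or four corners, the boundary of a vertex is $0$, and
\[
\partial(c_1\times\dots\times c_m)=\sum_{i=1}^m c_1\times\dots\times\partial c_i\times\dots\times c_m .
\]
Then $\partial\partial=0$. A \emph{cycle} is a chain with zero boundary. For $q=1$ these are the usual notions for the cubical complex of $\Z^d$.

For a unit cube $u$ of $\Z^k$, the \emph{slice} of a chain $S$ is $S_u=\{c:u\times c\in S\}$. It is a chain in the last $n$ factors, and
\begin{equation}\label{slice}
(\partial S)_u=\partial(S_u).
\end{equation}

We place an Ising spin $\sigma_c$ on each $(k+1)$-cell, so there are $\binom m{k+1}$ spins per site. We identify $\sigma$ with the chain $S=\{c:\sigma_c=-1\}$. For a $k$-cell $p$ let $N(p)=\{c:p\in\partial c\}$. The formal Hamiltonian is
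\begin{equation}\label{ham}
-\beta\sum_p\sigma(p),\qquad\sigma(p)=\prod_{c\in N(p)}\sigma_c .
\end{equation}
We have $\sigma(p)=-1$ if and only if $p\in\partial S$, and we call $\partial S$ the \emph{defect} of $S$. For $q=1$ this is Wegner's model $M_{dn}$ \cite{wegner}, written on the dual lattice. The interaction is ferromagnetic. By the Griffiths inequalities \cite[Chapter 3]{fv}, plus boundary conditions therefore give a translation-invariant Gibbs measure, the \emph{plus state}, which we denote by $\nu$.

\emph{Throughout, $K$ denotes constants which depend only on $d$, and ``$\beta$ large'' means $\beta\geq\beta_0(d)$.} Distances are taken in the sup-norm.

Two sets of cells \emph{meet} if they intersect as subsets of $\R^d$. We then write $X\nsim Y$, and otherwise $X\sim Y$. The notation $X\cap Y$ is reserved for the set of common cells. Connectedness is also understood in $\R^d$. A connected set of $j$ cells has diameter at most $j$, and at most $K^j$ such sets contain a given cell. A \emph{polymer} is a nonempty, finite, connected $k$-cycle. The components of a finite $k$-cycle are polymers.

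\subsection{Filling properties}

A \emph{rounding} is a choice of a map $r:\Z\to\Z$ for each of the $d$ coordinates. In one coordinate, let $[a,b]$ denote the chain of unit intervals between $a$ and $b$, and put
\[
\rho v=r(v),\qquad\rho[v,v+1]=[r(v),r(v+1)],\qquad hv=[r(v),v].
\]
In a two-dimensional factor put $h(v_1,v_2)=hv_1\times hv_2$. In every factor let $h$ vanish on links, and define $\pi=1+\partial h+h\partial$, which commutes with $\partial$. For a vertex or a link $c$ one finds
\begin{equation}\label{pi}
\pi c=\rho c\quad\text{in }\Z,\qquad
\pi(c_1\times c_2)=\rho c_1\times c_2+c_1\times\rho c_2+\rho c_1\times\rho c_2\quad\text{in }\Z^2 .
\end{equation}
Let $\Pi=\pi\otimes\dots\otimes\pi$. Given two roundings, the second one denoted with primes, set
\[
H=\sum_{i=1}^m(\pi')^{\otimes(i-1)}\otimes(h+h')\otimes\pi^{\otimes(m-i)} .
\]
Since $\partial(h+h')+(h+h')\partial=\pi+\pi'$, a telescoping sum gives, on finite chains,
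\begin{equation}\label{homotopy}
\partial H+H\partial=\Pi+\Pi' .
\end{equation}
The identity rounding has $\Pi=1$. If a rounding is constant on a box, then by \eqref{pi} its map $\Pi$ annihilates all $j$-cells of that box with $j\geq1$.

\begin{lemma}\label{exact}
For $j\geq1$, every $j$-cycle contained in a box is the boundary of a chain contained in the same box.
\end{lemma}

\begin{proof}
Apply \eqref{homotopy} to the identity rounding and to the rounding which sends everything to a corner of the box.
\end{proof}

Let $\delta=(\delta_c)$ be finitely supported nonnegative weights on the $(k+1)$-cells. For a finite $k$-cycle $\Gamma$ define
\[
\Fill(\Gamma)=\min\Big\{\sum_{c\in T}\delta_c:\ T\text{ finite},\ \partial T=\Gamma\Big\}.
\]

\begin{lemma}[Filling inequality]\label{fill}
For every finite $k$-cycle $\Gamma$ and all weights $\delta$ we have the following.
\begin{enumerate}[\textup{(}a\textup{)}]
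\item If $n\geq q+2$, then $\Fill(\Gamma)\leq K\|\delta\|_2\sqrt{|\Gamma|}$.
\item If $q=1$ and $n=2$, then $\Fill(\Gamma)\leq K[\delta]\sqrt{|\Gamma|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be uniformly distributed on $\{0,\dots,2^J-1\}^d$. For $s=1,2,4,\dots,2^J$ consider the rounding which moves the $i$-th coordinate down to $z_i+s\Z$. Denote its maps by $\rho_s,h_s,\pi_s,\Pi_s$, and let $H_s$ be the map $H$ for the roundings at scales $s$ and $2s$. Put $T=\sum_{s<2^J}H_s\Gamma$. By \eqref{homotopy},
\[
\partial T=\Gamma+\Pi_{2^J}\Gamma .
\]
Choose $J$ so large that, with probability at least $1/2$, the last rounding is constant on a box containing $\Gamma$. On this event $\partial T=\Gamma$. Hence
\begin{equation}\label{average}
\Fill(\Gamma)\leq2\sum_{s<2^J}\sum_c\delta_c\,\theta_s(c),
\qquad\theta_s(c)=\pee(c\in H_s\Gamma).
\end{equation}

We bound $\theta_s$ in two norms. For a unit interval $e$, the chain $\rho_se$ has size $s$ with probability $1/s$ and is empty otherwise. By \eqref{pi}, $\E|\pi_sc|\leq3$ for each vertex or link $c$. Moreover $|(h_s+h_{2s})v|\leq2(2s)^q$ for each vertex $v$. The coordinates of $z$ are independent, so $\E|H_sp|\leq Ks^q$ for each $k$-cell $p$. Summing over $p\in\Gamma$ gives
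\begin{equation}\label{l1}
\|\theta_s\|_1\leq Ks^q\,|\Gamma| .
\end{equation}

Next, a cell of $H_s\Gamma$ has $n-1$ vertex factors, and each of them was produced by $\pi_s$ or $\pi_{2s}$. By \eqref{pi}, each of them has a coordinate which lies in the corresponding set $z_i+s\Z$. For a given cell this has probability at most $(2/s)^{n-1}$. Therefore, whatever the size of $\Gamma$,
\begin{equation}\label{linf}
\|\theta_s\|_\infty\leq Ks^{1-n}.
\end{equation}

In case (a), \eqref{l1} and \eqref{linf} give $\|\theta_s\|_2^2\leq K|\Gamma|/s$. We conclude by applying the Cauchy--Schwarz inequality in \eqref{average} and summing over the dyadic scales. In case (b), let $\Lambda$ be the support of $\delta$. The inner sum in \eqref{average} is at most $K\|\delta\|_\infty\min\{s|\Gamma|,|\Lambda|/s\}$, and the sum of these minima over dyadic $s$ is at most $4\sqrt{|\Gamma||\Lambda|}$.
\end{proof}

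\subsection{Polymer representation}

Fix a configuration $S_0$ with defect $\Gamma_0$, and a box $B$. The Gibbs distribution $\mu_B^{S_0}$ with boundary condition $S_0$ is the law of $S_0+T$, where $T$ is a chain in $B$ with weight $\exp(-2\beta(|\partial T|-2|\partial T\cap\Gamma_0|))$. Lemma \ref{exact} has two consequences.

First, $\Gamma=\partial T$ ranges over all $k$-cycles in $B$, with probability proportional to the product over its components $\gamma$ of
\[
w(\gamma)=\exp\big(-2\beta(|\gamma|-2|\gamma\cap\Gamma_0|)\big).
\]
We call this law the \emph{polymer gas}. Deleting components shows that, for distinct polymers,
\begin{equation}\label{peierls}
\pee(\gamma_1,\dots,\gamma_j\text{ are components of }\Gamma)\leq w(\gamma_1)\cdots w(\gamma_j).
\end{equation}

Second, given $\Gamma$, the chain $T$ is distributed as $T_\Gamma+\partial\xi$. Here $T_\Gamma$ is any fixed filling of $\Gamma$ in $B$, and $\xi$ is a uniformly distributed $(k+2)$-chain in $B$.

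\begin{definition}
The configuration $S_0$ is \emph{stable} if $|\Gamma\cap\partial S_0|\leq|\Gamma|/3$ for every finite $k$-cycle $\Gamma$.
\end{definition}

The plus configuration $S_0=\emptyset$ is stable. For stable $S_0$ we have $w(\gamma)\leq\e^{-2\beta|\gamma|/3}$. Hence, for $\beta$ large, every polymer $\gamma'$ and every $k$-cell $p$,
\begin{equation}\label{small}
\sum_{\gamma\nsim\gamma'}w(\gamma)\e^{2|\gamma|}\leq\frac{|\gamma'|}2,
\qquad\qquad\sum_{\gamma\ni p}w(\gamma)\leq\frac18 .
\end{equation}

\section{GCB at low temperature}\label{lowtemp}

\subsection{Concentration for the polymer gas}

We begin with functions of the defect which change by at most $|\gamma|$ when a polymer $\gamma$ is added. The proof applies Chatterjee's version of Stein's method \cite{chatterjee} to the birth-and-death dynamics of \cite{ffg}. For a function $b$ on the polymers in $B$, put $\|b\|_w^2=\sum_\gamma w(\gamma)\e^{|\gamma|}b(\gamma)^2$. We write $D_\gamma G(\Gamma)=G(\Gamma+\gamma)-G(\Gamma)$.

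\begin{lemma}\label{polymer}
Consider a polymer gas in $B$ satisfying \eqref{small}. Suppose that $|D_\gamma G(\Gamma)|\leq b(\gamma)\leq|\gamma|$ whenever $\gamma\sim\Gamma$. Then
\[
\log\E\,\e^{G-\E G}\leq\|b\|_w^2 .
\]
\end{lemma}

\begin{proof}
The polymer gas is reversible for the finite irreducible Markov chain with generator
\[
\mathcal LU(\Gamma)=\sum_{\gamma\sim\Gamma}w(\gamma)D_\gamma U(\Gamma)
+\sum_{\gamma\text{ component of }\Gamma}D_\gamma U(\Gamma).
\]
Let $U$ solve $-\mathcal LU=G-\E G$, and put $v(\gamma)=\max_{\Gamma\sim\gamma}|D_\gamma U(\Gamma)|$.

Fix $\gamma$ and write $g=D_\gamma U$. For $\Gamma\sim\gamma$, subtracting the equations for $U$ at $\Gamma+\gamma$ and at $\Gamma$ gives
\begin{align*}
g(\Gamma)=D_\gamma G(\Gamma)
&+\sum_{\gamma'\sim\Gamma+\gamma}w(\gamma')D_{\gamma'}g(\Gamma)
+\sum_{\gamma'\text{ component of }\Gamma}D_{\gamma'}g(\Gamma)\\
&-\sum_{\gamma'\sim\Gamma,\ \gamma'\nsim\gamma}w(\gamma')D_{\gamma'}U(\Gamma).
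\end{align*}
At a maximum of $g$ on $\{\Gamma:\Gamma\sim\gamma\}$ the first two sums are nonpositive, and at a minimum they are nonnegative. It follows that
\[
v\leq b+Mv,\qquad\text{where}\quad Mv(\gamma)=\sum_{\gamma'\nsim\gamma}w(\gamma')v(\gamma').
\]
By the Cauchy--Schwarz inequality and two applications of \eqref{small},
\[
\|Mv\|_w^2\leq\sum_\gamma w(\gamma)\e^{|\gamma|}\frac{|\gamma|}2\sum_{\gamma'\nsim\gamma}w(\gamma')v(\gamma')^2
\leq\frac14\sum_{\gamma'}w(\gamma')|\gamma'|\,v(\gamma')^2\leq\frac14\|v\|_w^2 .
\]
Hence $\|v\|_w\leq2\|b\|_w$.

For $0\leq t\leq1$ and $\gamma\sim\Gamma$ we have $|D_\gamma\e^{tG}(\Gamma)|\leq t\,b(\gamma)\e^{|\gamma|}\e^{tG(\Gamma)}$. Reversibility then yields
\[
\E\big[(G-\E G)\e^{tG}\big]
=\sum_\gamma w(\gamma)\,\E\big[\mathbf 1_{\gamma\sim\Gamma}\,D_\gamma U\,D_\gamma\e^{tG}\big]
\leq t\,\|v\|_w\|b\|_w\,\E\,\e^{tG}.
\]
Thus the derivative of $\log\E\,\e^{t(G-\E G)}$ is at most $2t\|b\|_w^2$. Integrate over $[0,1]$.
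\end{proof}

\subsection{GCB for stable boundary conditions}

Lemma \ref{polymer} does not apply directly to a function of the spins. Adding a large polymer can change such a function by the weight of a filling, which may be much larger than $|\gamma|$. The filling inequality shows that all these excesses together amount to an error of order $\|\delta f\|_2^2$, and this is an error that GCB allows.

\begin{theorem}\label{main}
Let $\beta$ be large, let $S_0$ be stable, and let $\mu$ be a limit point of $\mu_B^{S_0}$ as $B\uparrow\R^d$.
\begin{enumerate}[\textup{(}a\textup{)}]
\item If $n\geq q+2$, then $\mu$ satisfies $\gcb K$.
\item If $q=1$ and $n=2$, then $\mu$ satisfies $\hcb K$.
\end{enumerate}
The constant $K$ depends neither on $\beta$ nor on $S_0$.
\end{theorem}

\begin{proof}
Let $f$ be local and $\delta=\delta f$. Write $\|\delta\|$ for $\|\delta\|_2$ in case (a), and for $[\delta]$ in case (b). It suffices to prove the bound for $\mu_B^{S_0}$ when $B$ contains every cell which meets the dependence set of $f$.

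\emph{Step 1: conditioning on the defect.}
For a finite $(k+1)$-chain $T$, not necessarily in $B$, define
\[
F(\partial T)=\E_\xi\,f(S_0+T+\partial\xi),
\]
where $\xi$ contains each $(k+2)$-cell of the lattice independently with probability $1/2$. By Lemma \ref{exact}, $F$ is a well-defined function on all finite $k$-cycles. For any two such cycles,
\begin{equation}\label{Flip}
|F(\Gamma+\Delta)-F(\Gamma)|\leq\Fill(\Delta).
\end{equation}
By the choice of $B$, $F(\Gamma)$ is the conditional expectation of $f$ given $\Gamma$ under $\mu_B^{S_0}$.

Changing $\xi$ at one cell $c'$ changes $f(S_0+T+\partial\xi)$ by at most $\sum_{c\in\partial c'}\delta_c$. The squares of these numbers add up to at most $K\|\delta\|_2^2$. GCB for product measures gives
\begin{equation}\label{step1}
\E\big[\e^{f-F(\Gamma)}\,\big|\,\Gamma\big]\leq\e^{K\|\delta\|_2^2}.
\end{equation}

\emph{Step 2: infimal convolution.}
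Define
\[
G(\Gamma)=\inf\big\{F(\Gamma+\Delta)+|\Delta|:\ \Delta\text{ a finite $k$-cycle}\big\}.
\]
By Lemma \ref{fill}, $\Fill(\Delta)\leq|\Delta|+K\|\delta\|^2$ for every $\Delta$. Together with \eqref{Flip} this gives $F-K\|\delta\|^2\leq G\leq F$, and so
\begin{equation}\label{step2}
F-\E F\leq G-\E G+K\|\delta\|^2 .
\end{equation}
Replacing $\Delta$ by $\Delta+\gamma$ in the infimum shows that $|D_\gamma G|\leq|\gamma|$. Keeping $\Delta$ fixed and using \eqref{Flip} shows that $|D_\gamma G|\leq\Fill(\gamma)$. Therefore Lemma \ref{polymer} applies to $G$, with $b(\gamma)=\min\{|\gamma|,\Fill(\gamma)\}$.

\emph{Step 3: summing over polymers.}
Let $B_\gamma$ be the smallest box containing $\gamma$. It contains at most $K|\gamma|^d$ cells. By Lemma \ref{exact} and the Cauchy--Schwarz inequality,
\[
b(\gamma)^2\leq K|\gamma|^d\sum_{c\subset B_\gamma}\delta_c^2 .
\]
A given cell lies in $B_\gamma$ for at most $K^j$ polymers of size $j$. For $\beta$ large we get
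\begin{equation}\label{step3}
\log\E\,\e^{G-\E G}\leq\|b\|_w^2\leq\|\delta\|_2^2\sum_{j\geq1}K^j\e^{-2\beta j/3}\leq\|\delta\|_2^2 .
\end{equation}
Since $\E F=\E f$, the estimates \eqref{step1}, \eqref{step2} and \eqref{step3} combine to $\log\E\,\e^{f-\E f}\leq K\|\delta\|^2$.
\end{proof}

\subsection{The role of the codimension}\label{codim}

In this subsection $q=1$, so that the slice $S_u$ of a configuration is a set of edges of $\Z^n$. Let $\ell$ be the set of edges on the positive first half-axis of $\Z^n$; thus $\partial\ell=\{0\}$. For an integer $r\geq1$, let $A_r$ be the set of edges whose endpoints both have norm in $[r,2r]$. We have $|A_r|\leq Kr^n$. The next lemma says that adding $\ell$ to a typical slice can be detected on every scale.

\begin{lemma}\label{visible}
Let $q=1$ and let $\beta$ be large. For every $r\geq1$ there is a family $\caG_r$ of subsets of $A_r$ such that
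\begin{enumerate}[\textup{(}i\textup{)}]
\item $\nu(S_u\cap A_r\in\caG_r)\geq7/8$ for every $u$;
\item $|(E+E'+\ell)\cap A_r|\geq r/3$ for all $E,E'\in\caG_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By translation invariance we may fix $u$. For a polymer $\gamma$, the set $\gamma_u\subset\Z^n$ has even size, by Lemma \ref{exact} and \eqref{slice}. The edges of the cells of $\gamma$ project onto a connected graph in $\Z^n$ which contains $\gamma_u$. We choose in this graph a set of edges $X_\gamma$ with $\partial X_\gamma=\gamma_u$, taking $X_\gamma=\emptyset$ if $\gamma_u=\emptyset$. Then $|X_\gamma|\leq K|\gamma|$. If $X_\gamma$ contains an edge $e$, then $\gamma$ contains a cell $u\times y$ with $y$ within distance $|\gamma|$ of $e$. So each edge belongs to $X_\gamma$ for at most $K^j$ polymers of size $j$.

For a finite configuration $S$, let $X(S)$ be the sum of the $X_\gamma$ over the components of $\partial S$. Then $\partial X(S)=\partial(S_u)$. Call $S$ \emph{good} if every self-avoiding path of $r$ edges in $A_r$ has at most $r/3$ edges in $X(S)$. Let $\caG_r$ consist of the sets $S_u\cap A_r$ with $S$ good.

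If $S$ and $S'$ are good, then $S_u+X(S)+S'_u+X(S')+\ell$ has boundary $\{0\}$. It therefore contains an infinite self-avoiding path from the origin. The last $r$ edges of this path before it first reaches norm $2r$ lie in $A_r$. At least $r/3$ of them belong to neither $X(S)$ nor $X(S')$, and hence belong to $S_u+S'_u+\ell$. This proves (ii).

For (i), consider the plus boundary condition in a box, and a path $\omega$ of $r$ edges. By \eqref{peierls},
\[
\E\,\e^{\lambda|X(S)\cap\omega|}\leq\prod_{\gamma:\,X_\gamma\cap\omega\neq\emptyset}\big(1+w(\gamma)\e^{\lambda|X_\gamma|}\big)\leq\e^r
\]
if $\beta$ is large enough in terms of $\lambda>0$ and $d$. There are at most $K^r$ paths to consider, so $S$ fails to be good with probability at most $(K\e^{1-\lambda/3})^r$. We fix $\lambda=\lambda(d)$ so that this is at most $1/8$, and let the box grow.
\end{proof}

For a set of edges $E$, let $\phi_r(E)$ be the minimum of $r/3$ and the Hamming distance from $E\cap A_r$ to $\caG_r$. This function depends only on the edges of $A_r$, and its oscillations are at most $1$. By Lemma \ref{visible},
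\begin{equation}\label{gap}
\int\phi_r(S_u+\ell)\dd\nu-\int\phi_r(S_u)\dd\nu\geq\frac{7r}{24}-\frac r{24}=\frac r4 .
\end{equation}

For $L$ a multiple of $4$, let $R$ be the chain of all $(k+1)$-cells in $[0,L]^{k+1}\times\{0\}^{n-1}$. Let $\nu_L$ be the law of $S+R$ when $S$ has law $\nu$. Since $|\partial R|=2(k+1)L^k$, the DLR equations give
\begin{equation}\label{cost}
\nu_L\leq\e^{K\beta L^k}\nu .
\end{equation}
Let $U_L$ be the set of unit cubes in $[L/4,3L/4]^k$, so that $|U_L|=(L/2)^k$. For $u\in U_L$ and $r\leq L/4$,
\begin{equation}\label{geom}
R_u\cap A_r=\ell\cap A_r,\qquad\operatorname{dist}(u\times A_r,\partial R)\geq r .
\end{equation}

\begin{theorem}[Concentration in Wegner's models]\label{wegner}
Let $q=1$, $1\leq n\leq d-1$, and let $\beta$ be large. The plus state $\nu$ has the following properties.
\begin{enumerate}[\textup{(}a\textup{)}]
\item It satisfies GCB if and only if $n\geq3$.
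\item It satisfies HCB if and only if $n\geq2$.
\item It does not satisfy a log-Sobolev inequality.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements follow from Theorem \ref{main}, since GCB implies HCB.

Let $n=1$, $r=L/4$ and $f=\sum_{u\in U_L}\phi_r(S_u)$. By \eqref{gap} and \eqref{geom}, the means of $f$ under $\nu_L$ and $\nu$ differ by at least $|U_L|r/4$. Also $[\delta f]^2\leq K|U_L|r$. Under HCB, Lemma \ref{tilt} and \eqref{cost} would bound $r$ uniformly in $L$. So HCB fails, and with it GCB.

Let $n=2$, $L=4^J$ and
\[
f=\sum_{u\in U_L}\ \sum_{r=1,4,\dots,4^{J-1}}\frac{\phi_r(S_u)}r .
\]
The two means differ by at least $|U_L|J/4$. The sets $A_r$ in this sum are disjoint, so $\|\delta f\|_2^2\leq K|U_L|J$. Under GCB, Lemma \ref{tilt} and \eqref{cost} would bound $J$, which is arbitrary. This completes (a) and (b).

For (c), let $\nu_{L,t}$ be the law at time $t$ of the continuous-time heat-bath dynamics started from $\nu_L$. Its flip rates are bounded below. A log-Sobolev inequality for $\nu$ would therefore give exponential decay of relative entropy \cite{gz}. By \eqref{cost}, the relative entropy of $\nu_{L,t}$ with respect to $\nu$ would be at most $K\beta L^k\e^{-\alpha t}$, with $\alpha>0$ independent of $L$.

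Take $L=4r$ and $u\in U_L$. Run the dynamics from $S$ and from $S+R$ with the same clocks and the same random numbers, where $S$ has law $\nu$. The probability of flipping $c$ depends only on $(\sigma(p))_{p\in\partial c}$. Thus the property that the two configurations differ by $R$ can be lost at $c$ only if $c$ meets $\partial R$, or meets a cell where it was lost earlier. By \eqref{geom}, losing it in $u\times A_r$ before time $t$ requires $r$ successive rings along a sequence of neighbouring cells ending there. This has probability at most $Kr^n(Kt)^r/r!$, which tends to $0$ for $t=\kappa r$ with $\kappa>0$ small. By Lemma \ref{visible}, the event $\{S_u\cap A_r\in\caG_r\}$ then has probability at most $1/8+o(1)$ under $\nu_{L,\kappa r}$, and at least $7/8$ under $\nu$. As $r\to\infty$ this contradicts Pinsker's inequality.
\end{proof}

\begin{remark}
Taking $n=3$, we see that for $d\geq4$ GCB does not imply any form of complete analyticity which yields a log-Sobolev inequality for the infinite-volume measure. Taking $n=2$, we see that for $d\geq3$ low-temperature Ising gauge theory satisfies HCB and not GCB. This is an example of the kind asked for in \cite[Remark 4.2]{ccr}.
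\end{remark}

\section{GCB and non-uniqueness of Gibbs measures}\label{unique}

\subsection{A rigid defect}

We now show that a flat defect of dimension $k\geq2$ survives the thermodynamic limit. This is Dobrushin's theorem \cite{dob} when $n=1$, and is due to Borgs \cite{borgs} when $k=n=2$. We need it for $n=3$, and give a proof for all $n$. The use of surfaces decorated with clusters of positive weight is borrowed from \cite{hkz,dks}.

\begin{theorem}\label{rigid}
Let $q=1$, $k\geq2$, $n\geq 1$, and let $\beta$ be large. There is a Gibbs measure $\mu$ for \eqref{ham} such that, for all unit cubes $u$ of $\Z^k$ and all $y\in\Z^n\setminus\{0\}$,
\begin{equation}\label{localized}
\mu(u\times0\in\partial S)\geq\frac78,\qquad\mu(u\times y\in\partial S)\leq\frac14 .
\end{equation}
\end{theorem}

\begin{proof}
We call the cells $u\times y$ \emph{horizontal}, with \emph{height} $y$. Translations along $\Z^n$ are called \emph{vertical}. Projection means projection onto $\R^k$.

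Let $S_0$ be the configuration consisting of the cells $u\times e$ with $u$ arbitrary and $e\in\ell$. Its defect $\Gamma_0$ is the plane of all horizontal cells of height $0$. We use $S_0$ as boundary condition in $B=[-L,L]^k\times[-N,N]^n$. Since $k\geq2$, the defect $\partial S$ has exactly one infinite component $I$. Let $I^\circ$ be the part of $I$ above $[-L-1,L+1]^k$. It is finite and connected, and contains all cells of $I$ which meet $B$. Given $I$, the other components form a gas of polymers in $B$ which do not meet $I$, with weights $\e^{-2\beta|\gamma|}$.

\emph{Step 1: decorated surfaces.}
We use the cluster expansion of \cite{kp} in the following form. For $\beta$ large there is a translation-invariant function $\Phi$ on finite connected sets $X$ of $k$-cells, with $|\Phi(X)|\leq\e^{-\beta|X|/2}$, such that the polymers contained in any finite set $E$ of $k$-cells have partition function $\exp\sum_{X\subset E}\Phi(X)$. Consequently the probability of $I$ is proportional to
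\begin{equation}\label{lawI}
\exp\Big(-2\beta|I^\circ|-\sum_{X\subset B,\ X\nsim I}\Phi(X)\Big).
\end{equation}
This weight is at most $\e^{-(2\beta-1)|I^\circ|}$, which is summable over $I$. So, as $N\to\infty$, the law of $I$ converges in total variation to the law given by \eqref{lawI} with $B=[-L,L]^k\times\R^n$. Until the last paragraph of the proof we work with this limit, and all sets $X$ lie in this cylinder.

For a $k$-cell $p$, and for $X\nsim I$, put
\[
\alpha_p=\sum_{X\nsim p}\e^{-\beta|X|/2},\qquad
\psi(X,I)=\exp\Big(\e^{-\beta|X|/2}\,|\{p\in I:p\nsim X\}|-\Phi(X)\Big)-1 .
\]
Then $0\leq\psi(X,I)\leq\varepsilon^{|X|}$ with $\varepsilon=\e^{-\beta/4}$, and \eqref{lawI} equals $\prod_{p\in I^\circ}\e^{-2\beta-\alpha_p}\prod_{X\nsim I}(1+\psi(X,I))$. Expanding the second product shows that $I$ is the first component of a random pair $(I,\caX)$ with weight
\begin{equation}\label{decorated}
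\prod_{p\in I^\circ}\e^{-2\beta-\alpha_p}\prod_{X\in\caX}\psi(X,I).
\end{equation}
Here $\caX$ is a finite family of sets $X\nsim I$, which we call \emph{decorations}. The factor $\psi(X,I)$ depends only on $X$ and on the cells of $I$ which meet $X$. All factors are invariant under vertical translations.

\emph{Step 2: walls.}
Since $I+\Gamma_0$ is a finite cycle, Lemma \ref{exact} and \eqref{slice} show that $I$ has an odd number of horizontal cells above each unit cube. Let $\caS\subset[-L,L]^k$ be the union of
\begin{itemize}
\item the projections of the non-horizontal cells of $I$,
\item the unit cubes above which $I$ has more than one horizontal cell,
\item the projections of the decorations.
\end{itemize}
It is a union of faces of the lattice. If two unit cubes share a $(k-1)$-face which is not contained in $\caS$, then the cells above them have the same height, because $\partial I=0$. Hence above each connected open subset of $\R^k\setminus\caS$ the surface $I$ is a single horizontal sheet.

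Let $W$ be a component of $\caS$, and let $W^+$ be its open $\frac12$-neighbourhood. For each component $O$ of $\R^k\setminus W$, the \emph{collar} $O\cap W^+$ is disjoint from $\caS$. It is also connected. Indeed, it is the intersection of the connected open sets $O$ and $W^+\cup(\R^k\setminus O)$, which cover $\R^k$, so the Mayer--Vietoris sequence applies. Thus $I$ has a constant height $y_O$ above this collar. We write $y_\infty$ for the height belonging to the unbounded component.

The part of $I$ above $O$ is attached to the rest of $I$ only through the connected sheet above its collar. Since $I$ is connected, it follows that the part of $I$ above each $O$ is connected, and so is the part above $W^+$.

The \emph{wall} with shadow $W$ is the pair $(I_W,\caX_W)$ formed by the cells of $I$ and the decorations whose projections meet $W$. Its \emph{support}, the union of $I_W$ and of the sets in $\caX_W$, is connected by the preceding paragraph. The wall determines $W$ and all the heights $y_O$. Define its \emph{excess} by
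\[
m_W=|\{p\in I:\ p\text{ projects into }W\}|-|\{u:\ u\subset W\}|+\sum_{X\in\caX_W}|X| .
\]
The set $W$ is a union of at most $m_W$ faces, and each face meets at most $3^k$ unit cubes. Hence the support has at most $(1+3^k)m_W$ cells.

\emph{Step 3: removing a wall.}
Define $(I',\caX')$ as follows. Delete the cells and the decorations which project into $W$. Put one horizontal cell of height $y_\infty$ above each unit cube of $W$. The projection of each remaining cell or decoration meets exactly one $O$; translate it vertically by $y_\infty-y_O$.

Above $W^+$ the surface $I'$ is a horizontal sheet, and above each $O$ it is a translate of $I$. Therefore $I'$ is a connected cycle, and it agrees with $\Gamma_0$ outside the cylinder. A remaining decoration does not project onto any point of $W$. It moves together with all the cells that meet it, and keeps its weight. Each new horizontal cell has the same weight as a deleted horizontal cell above the same cube. So the weight \eqref{decorated} of $(I,\caX)$ is at most $\varepsilon^{m_W}$ times that of $(I',\caX')$.

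The pair $(I,\caX)$ can be recovered from $(I',\caX')$ and from the wall given up to vertical translation. Indeed, the latter provides $W$ and the differences $y_O-y_\infty$, and then $I'$ provides $y_\infty$. It follows that the probability that some vertical translate of a given wall occurs is at most $\varepsilon^{m_W}$.

\emph{Step 4: the Peierls estimate.}
Let $x$ be the centre of $u$. Suppose that, for every component $W$ of $\caS$, the point $x$ lies in the unbounded component of $\R^k\setminus W$. Then a path from $x$ to infinity can be rerouted along outer collars so as to avoid $\caS$. In this case $u\times0$ is the only horizontal cell of $I$ above $u$.

Otherwise there is a wall whose shadow contains or surrounds $x$. If its support has $j$ cells, the shadow lies within distance $j$ of $x$. Up to vertical translation there are at most $K^j$ such supports, and for each of them at most $2^j$ choices of $I_W$. By Step 2,
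\[
\varepsilon^{m_W}\leq\varepsilon^{j/(2+2\cdot3^k)}\prod_{X\in\caX_W}\varepsilon^{|X|/2}.
\]
The sum of the last product over all families of connected subsets of the support is at most $\e^j$. Hence the probability that such a wall occurs is at most
\[
\sum_{j\geq1}K^j\varepsilon^{j/(2+2\cdot3^k)}\leq\frac1{16},
\]
uniformly in $L$ and $u$.

We return to finite $N=N(L)$, chosen so large that the law of $I$ is within $1/16$ of its limit in total variation. For each $u$, with probability at least $7/8$, the cell $u\times0$ is the only horizontal cell of $I$ above $u$. Given $I$, a cell belongs to a finite component of the defect with probability at most $1/8$, by \eqref{peierls} and \eqref{small}. Any limit point as $L\to\infty$ and $N(L)\to\infty$ is a Gibbs measure satisfying \eqref{localized}.
\end{proof}

\begin{corollary}[GCB does not imply uniqueness]\label{counter}
Let $d\geq5$, and consider Wegner's model with $n=3$ and $\beta$ large. Its plus state is translation invariant and satisfies GCB, and the model has infinitely many extremal Gibbs measures.
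\end{corollary}

\begin{proof}
GCB follows from Theorem \ref{main}. Since $k=d-3\geq2$, Theorem \ref{rigid} applies, and by \eqref{localized} the vertical translates of $\mu$ are pairwise distinct. If there were finitely many extremal Gibbs measures, a finite-index subgroup of the translations would fix each of them. It would then fix $\mu$, which is impossible.
\end{proof}

\subsection{A continuum of Gibbs measures with GCB}

Corollary \ref{counter} leaves open the possibility that at most one Gibbs measure satisfies GCB. To exclude it we take $q=2$. The four-corner boundary then prevents a flat defect from moving unless it splits into several pieces, as in fracton models \cite{vhf}. This makes flat defects stable.

\begin{theorem}\label{many}
Let $d\geq9$, $q=2$, $n=4$, $k=d-8$, and let $\beta$ be large. There are mutually singular Gibbs measures $\mu_Y$ for \eqref{ham}, indexed by all subsets $Y\subset\Z$, which all satisfy $\gcb K$.
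\end{theorem}

\begin{proof}
For $t\in\Z$ let $\mathbf t=(t,\dots,t)\in\Z^8$; we call such points \emph{diagonal}. Let $S_Y$ consist of the cells $u\times e\times\{t\}^6$, where $u$ is arbitrary, $t\in Y$, and $e$ is a unit square in $[t,\infty)^2$. The sum of the squares of this quadrant has boundary $\{(t,t)\}$. Hence $\partial S_Y$ consists of the cells $u\times\mathbf t$ with $t\in Y$.

We claim that $S_Y$ is stable. Let $\Gamma$ be a finite $k$-cycle. By Lemma \ref{exact} and \eqref{slice}, each slice $\Gamma_u\subset\Z^8$ is a sum of four-corner sets of unit squares, each parallel to one of the four factors $\Z^2$. Let $J\subset\{1,\dots,8\}$ contain exactly one coordinate of each factor; there are $16$ such sets. Put
\[
E(J,t)=\{y\in\Z^8:\ y_j=t\text{ for all }j\in J\}.
\]
A four-corner set has zero or two points in $E(J,t)$, so $|\Gamma_u\cap E(J,t)|$ is even. If $\mathbf t\in\Gamma_u$, each of the $16$ sets $E(J,t)$ therefore contains another point of $\Gamma_u$, and this point is not diagonal.

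A non-diagonal point $y$ lies in $E(J,t)$ for at most $8$ pairs $(J,t)$. Indeed, $J$ determines $t$. If the two coordinates of $y$ differ in some factor, then $y$ is constant on at most one of any two sets $J$ which differ only in that factor. If they agree in every factor, then $y$ is constant on no $J$. Double counting shows that $\Gamma_u$ has at least twice as many non-diagonal points as diagonal ones. Summing over $u$ gives $|\Gamma\cap\partial S_Y|\leq|\Gamma|/3$, as claimed.

Let $\mu_Y$ be a limit point of $\mu_B^{S_Y}$. Since $n=q+2$, Theorem \ref{main} gives $\gcb K$. Let $f_{t,N}$ be the average of $\sigma(u\times\mathbf t)$ over $u\subset[-N,N]^k$. By \eqref{peierls} and \eqref{small}, its mean under $\mu_Y$ is at most $-3/4$ if $t\in Y$, and at least $3/4$ otherwise. Moreover $\|\delta f_{t,N}\|_2^2\leq KN^{-k}$. By GCB and the Borel--Cantelli lemma, $\mu_Y$-almost surely $Y$ is the set of those $t$ for which $f_{t,N}<0$ for all large $N$. Hence the measures $\mu_Y$ are mutually singular.
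\end{proof}

\section{GCB and stationary measures of PCA}\label{pca}

\subsection{A reversible PCA}

To update all spins simultaneously, we first write \eqref{ham} as the marginal of a model with pair interactions. The use of hidden spins for this purpose is standard for Boltzmann machines \cite{younes}. The resulting update rule has the classical reversible form \cite{lms,dlr}.

For each $k$-cell $p$ and each $s\in\{-1,+1\}^{N(p)}$ with $\prod_cs_c=1$, we add a \emph{hidden} Ising spin $\tau_{p,s}$. The original spins are called \emph{visible}. With $M=|N(p)|\geq2$, put
\[
g_{p,s}(\sigma)=J_M\Big(1-M+\sum_{c\in N(p)}s_c\sigma_c\Big).
\]
If $s$ and $\sigma$ differ at $j$ cells of $N(p)$, then $g_{p,s}(\sigma)=J_M(1-2j)$ and $\sigma(p)=(-1)^j$. It follows that
\[
\sum_s\log\cosh g_{p,s}(\sigma)=\text{const}+\frac{\sigma(p)}2\sum_{j=0}^M(-1)^j\binom Mj\log\cosh\big(J_M(1-2j)\big).
\]
The alternating sum vanishes at $J_M=0$. It equals $2J_M+o(1)$ as $J_M\to\infty$, because $|1-2j|=2j-1+2\cdot\mathbf 1_{j=0}$ and $M\geq2$. We can thus fix $J_M>0$ such that
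\begin{equation}\label{marginal}
\prod_s\cosh g_{p,s}(\sigma)=\text{const}\cdot\e^{\beta\sigma(p)} .
\end{equation}

The PCA maps $(\sigma,\tau)$ to $(\sigma',\tau')$, where all the new spins are independent and
\begin{equation}\label{rule}
\begin{aligned}
\pee(\tau'_{p,s}=+1)&=\tfrac12\big(1+\tanh g_{p,s}(\sigma)\big),\\
\pee(\sigma'_c=+1)&=\tfrac12\Big(1+\tanh\sum_{p\in\partial c}\sum_sJ_{|N(p)|}\,s_c\,\tau_{p,s}\Big).
\end{aligned}
\end{equation}
It is translation invariant, has finite range, and has positive rates. Let $Q$ denote the kernel $\sigma\mapsto\tau'$ and $Q'$ the kernel $\tau\mapsto\sigma'$. For a measure $\mu$ on the visible spins, put $\widetilde\mu=\mu\otimes\mu Q$.

\begin{lemma}\label{lift}
\leavevmode
\begin{enumerate}[\textup{(}a\textup{)}]
\item If $\mu_1,\mu_2$ are Gibbs measures for \eqref{ham}, then $(\mu_1\otimes\mu_2Q)P=\mu_2\otimes\mu_1Q$. For every Gibbs measure $\mu$, the measure $\widetilde\mu$ is stationary and reversible.
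\item If $\mu$ satisfies $\gcb C$, then $\widetilde\mu$ satisfies $\gcb{K(1+C)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be a Gibbs measure and $\widehat\mu(\dd\sigma,\dd\tau)=\mu(\dd\sigma)Q(\sigma,\dd\tau)$. Under $\widehat\mu$, the conditional law of finitely many visible spins, given all other spins, is proportional to
\[
\prod_p\e^{\beta\sigma(p)}\prod_s\frac{\e^{\tau_{p,s}g_{p,s}(\sigma)}}{2\cosh g_{p,s}(\sigma)},
\]
where $p$ runs over the cells adjacent to these spins. By \eqref{marginal}, the denominators cancel the factors $\e^{\beta\sigma(p)}$. What remains is the product law in the second line of \eqref{rule}, which does not depend on the other visible spins. Hence the conditional law of $\sigma$ given $\tau$ is $Q'(\tau,\cdot)$.

If the PCA starts from $\mu_1\otimes\mu_2Q$, the pairs $(\sigma,\tau')$ and $(\sigma',\tau)$ are therefore independent, with laws $\widehat\mu_1$ and $\widehat\mu_2$. This proves (a).

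For (b) we argue as in \cite[Theorem 3.1]{cru}. For a local function $f$ of the hidden spins, $\delta_c(Qf)\leq\sum_{p\in\partial c}\sum_s\delta_{p,s}f$, so $\|\delta(Qf)\|_2^2\leq K\|\delta f\|_2^2$. Applying GCB first for the product measure $Q(\sigma,\cdot)$ and then for $\mu$ shows that $\mu Q$ satisfies $\gcb{\frac14+KC}$. Finally, a product of two measures with GCB satisfies GCB with the larger of the two constants, as one sees by integrating one factor at a time.
\end{proof}

\subsection{Stationary measures and space-time measures}

\begin{theorem}\label{pcathm}
Let $\beta$ be large, and consider the PCA \eqref{rule}.
\begin{enumerate}[\textup{(}a\textup{)}]
\item Let $d\geq4$, $q=1$, $n=3$. The translation-invariant stationary measure $\widetilde\nu$ satisfies GCB, and the space-time measure $\pee_{\widetilde\nu}$ does not. Moreover, for each $t\geq1$ there are an initial distribution and a set of at most $Kt^3$ spins on which the distribution at time $2t$ has total variation distance at least $3/4$ from $\widetilde\nu$.
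\item If in addition $d\geq5$, the same PCA has infinitely many stationary measures, and an orbit of measures of period two.
\item Let $d\geq9$, $q=2$, $n=4$. The PCA has a continuum of mutually singular stationary measures which all satisfy $\gcb K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items (b) and (c) follow from Lemma \ref{lift}, Corollary \ref{counter} and Theorem \ref{many}. For the periodic orbit, take $\mu_1\neq\mu_2$ in Lemma \ref{lift}(a). In item (a), stationarity and GCB of $\widetilde\nu$ follow from Lemma \ref{lift} and Theorem \ref{main}.

For the remaining claims we use the notation of Section \ref{codim}. Let $\pee'$ be the space-time measure started from $\nu_L\otimes\nu Q$. By \eqref{cost},
\begin{equation}\label{pathcost}
\pee'\leq\e^{K\beta L^k}\,\pee_{\widetilde\nu}.
\end{equation}
Write $S^t$ for the visible configuration at time $2t$. It evolves as a Markov chain with kernel $QQ'$, and $\nu$ is stationary for this chain.

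We claim that, away from $\partial R$, this chain commutes with adding $R$. Let $\chi_c=-1$ for $c\in R$ and $\chi_c=+1$ otherwise. If $p\notin\partial R$, then $s\mapsto s\chi$ permutes the labels of the hidden spins at $p$, and $g_{p,s\chi}(\sigma\chi)=g_{p,s}(\sigma)$. We may therefore give the hidden spin $(p,s\chi)$ generated from $\sigma\chi$ the same value as the hidden spin $(p,s)$ generated from $\sigma$. If this is done for all $p\in\partial c$, the argument of $\tanh$ in the second line of \eqref{rule} is multiplied by $\chi_c$. The two new spins at $c$ can then be taken to differ by the factor $\chi_c$.

This construction at $c$ involves only cells which meet $c$. By induction, the chains started from $S$ and from $S+R$ can be coupled so that after $t$ steps they differ by $R$ on all cells at distance greater than $t$ from $\partial R$. In view of \eqref{geom}, for $u\in U_L$ and $0\leq t<r\leq L/4$,
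\begin{equation}\label{persist}
S^t_u\cap A_r\text{ under }\pee'\text{ has the law of }(S_u+\ell)\cap A_r\text{ under }\nu .
\end{equation}
Take $r=t+1$ and $L=4r$. By \eqref{persist} and Lemma \ref{visible}, the event $\{S_u^t\cap A_r\in\caG_r\}$ has probability at most $1/8$ under $\pee'$ and at least $7/8$ under $\pee_{\widetilde\nu}$. This is the statement on total variation.

Finally, let $L=4^J$ and consider the space-time observable
\[
f=\sum_{u\in U_L}\ \sum_{r=1,4,\dots,4^{J-1}}\ \sum_{t=0}^{r-1}\frac{\phi_r(S^t_u)}{r^2}.
\]
By \eqref{gap} and \eqref{persist}, its means under $\pee'$ and $\pee_{\widetilde\nu}$ differ by at least $|U_L|J/4$. Different terms depend on disjoint sets of space-time spins, and $|A_r|\leq Kr^3$. Hence
\[
\|\delta f\|_2^2\leq|U_L|\sum_r r\cdot\frac{Kr^3}{r^4}=K|U_L|J .
\]
If $\pee_{\widetilde\nu}$ satisfied $\gcb C$, then Lemma \ref{tilt} and \eqref{pathcost} would give $J\leq KC\beta$ for every $J$, which is impossible.
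\end{proof}

\begin{remark}
Item (a) shows that, with several spins per site, the contraction hypothesis in \cite[Theorem 3.2]{cru} cannot simply be dropped, even for a reversible PCA started in equilibrium. Item (b) shows that in the ergodicity theorem of \cite{mt} the stationary Bernoulli measure cannot be replaced by an arbitrary translation-invariant stationary measure with GCB.
\end{remark}

\begin{remark}
We do not claim that the dimensions $4$, $5$ and $9$ are optimal, and we have not constructed translation-invariant examples with a single Ising spin per site. Our examples also do not decide whether, for a finite-range PCA with positive rates, a translation-invariant stationary measure with GCB can coexist with a second \emph{translation-invariant} stationary measure.
\end{remark}

\end{document}
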